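\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sfg}{\mathsf{g}}
\allowdisplaybreaks

\title{A Short Proof of Second-Order Achievability\\ for Symmetric Random Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a memoryless, permutation-invariant channel shared by a bounded but unknown number of transmitters that all use one codebook. Yavas, Kostina, and Effros show, under structural and moment assumptions, that a rateless code with common randomness attains the mutual information and the dispersion of whichever Multiple Access Channel (MAC) is in operation, with third-order term $-\frac12\log n$. This paper gives a short proof of their theorem in its full generality, retaining the single-threshold decoder. One change of measure and one application of the binomial theorem bound the probability that the decoder accepts a wrong set of messages, whatever the size of that set and whatever its overlap with the transmitted set. When $k\geq1$ transmitters are active, the resulting error bound involves only the $k$-transmitter MAC at a single blocklength, so premature decoding needs no separate analysis. The proof yields an explicit constant term. After a reordering of the decoder's tests, it also shows that the reducibility, friendliness, and interference assumptions of the original theorem can be dropped.
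\end{abstract}

\section{Introduction}
A receiver that serves intermittently active devices does not know how many of them are transmitting, and neither do the devices. The rate that each can sustain depends on that number. A code with one fixed blocklength is therefore wasteful under light traffic or unreliable under heavy traffic.

Building on Polyanskiy's model of identical encoders and permutation-invariant channels \cite{polyanskiy2017}, Yavas, Kostina, and Effros \cite{yavas2021} address this problem with a rateless code for the Random Access Channel (RAC). At time $n_t$, their decoder looks for $t$ codewords whose information density with the output exceeds a threshold, and it stops the transmission if it finds them. Their main theorem \cite[Th.~1]{yavas2021} gives the first- and second-order terms of the rate that this code achieves for each number $k$ of active transmitters.

The difficulty lies at the times $n_t$ with $t<k$. There the decoder applies a test designed for $t$ transmitters to an output produced by $k$ transmitters, and some of the codewords under test may in fact have been sent. The proof in \cite{yavas2021} studies the distribution of this mismatched test statistic for every $t$ and every overlap with the transmitted messages.

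\subsection{Our Contributions and Related Works}
We prove \cite[Th.~1]{yavas2021}, under its assumptions (recalled in Section~\ref{sec:setup}), without studying that distribution. If the codebook were independent of the output, a set $S$ of messages out of $M$ would pass its test with probability at most $M^{-|S|}/\theta$, where $\theta$ is the margin built into the threshold. The dependence created by transmitting a set $T$ multiplies this probability by at most $M^{|S\cap T|}$, outside one rare event that does not depend on the tests. The union bound over the wrong sets is then at most $1/\theta$ times
\begin{align}
\sum_{S\subseteq\{1,\dots,M\}}M^{-|S\setminus T|}
=2^{k}\Big(1+\frac1M\Big)^{M-k}\leq 2^k e, \label{eq:sum}
\end{align}
where $k=|T|$. This one computation covers falsely declaring silence, stopping early, and decoding wrong messages at the right time.

The code architecture and the mutual information inequalities of Lemma~\ref{lem:order} come from \cite{yavas2021}, which credits a non-strict form of the first inequality to Malyutov and Mateev \cite{malyutov1980}. We reprove those inequalities here. The likelihood ratio test for silence appears in \cite[Sec.~VI-C]{yavas2021}, following Huang and Moulin \cite{huang2014}; our analysis of it is the usual proof of Stein's lemma. Combining threshold decoding with the Berry-Esseen theorem is standard \cite{polyanskiy2010}. Truncating information densities at the logarithms of the codebook sizes is a device from channel resolvability \cite{han1993,steinberg1998,frey2017}, and Moulin \cite{moulin2008} decodes fingerprinting coalitions of unknown size using a penalty proportional to that size. Our contribution is to show that truncating the densities of the \emph{true} channel, at one blocklength, controls all of the decoder's tests at once.

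Later analyses of additive-noise RACs \cite{yavas2021gaussian,wang2024} avoid mismatch by first estimating $k$ from the received power, and \cite[Sec.~V-A]{yavas2021} outlines an analogous approach for general channels. That approach requires the output distributions for different $k$ to be distinct, which the theorem does not assume (see Example~\ref{ex:xor}). We know of no earlier proof of the full theorem other than the original one.

\subsection{Paper Organization}
Section~\ref{sec:setup} defines the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:code} and the two short lemmas proved in the Appendix make up the whole proof. Section~\ref{sec:discussion}, which that proof does not use, compares it with the original and removes three assumptions. Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}
We write $[k]=\{1,\dots,k\}$, $[i:j]=\{i,\dots,j\}$, and $x_A=(x_a\colon a\in A)$. A superscript $n$ denotes a sequence of length $n$. Logarithms are natural. The standard Gaussian density and tail function are $\phi$ and $Q$.

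\subsection{Assumptions on the Channel}
Fix $K<\infty$. A RAC is a family of stationary, memoryless MACs $P_{Y_k|X_{[k]}}$, $k=0,\dots,K$. The inputs lie in an alphabet $\cX$ and the outputs in an alphabet $\cY$, both of which may be abstract. The RAC is \emph{permutation-invariant} if
\begin{align}
P_{Y_k|X_{[k]}}(\cdot|x_1,\dots,x_k)=P_{Y_k|X_{[k]}}(\cdot|x_{\pi(1)},\dots,x_{\pi(k)}) \label{eq:perm}
\end{align}
for every $k$ and every permutation $\pi$. It is \emph{reducible} if there is a silence symbol $0\in\cX$ such that, for all $j<k$,
\begin{align}
P_{Y_j|X_{[j]}}(\cdot|x_{[j]})=P_{Y_k|X_{[k]}}(\cdot|x_{[j]},0^{k-j}). \label{eq:red}
\end{align}

\subsection{Code Definition}
At each scheduled time, the receiver either outputs a list of messages or outputs the symbol $\sfe$ and waits. One feedback bit tells the transmitters which has happened.

\begin{definition}[{\cite[Def.~1]{yavas2021}}]
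Let $n_0<\dots<n_K$. An $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code consists of a random variable $U\in\mathcal U$ known to all parties, an encoder $\sff\colon\mathcal U\times[M]\to\cX^{n_K}$, and decoders $\sfg_k\colon\mathcal U\times\cY^{n_k}\to[M]^k\cup\{\sfe\}$, where $[M]^0$ contains only the empty list. The following must hold for each $k=0,\dots,K$. If $k$ transmitters send $\sff(U,W_1),\dots,\sff(U,W_k)$, where the $W_i$ are i.i.d.\ uniform on $[M]$ and independent of $U$, then with probability at least $1-\epsilon_k$, $\sfg_t$ outputs $\sfe$ for all $t<k$ and $\sfg_k$ outputs a permutation of $W_{[k]}$.
\end{definition}

\subsection{Information Density Definitions}
Fix a distribution $P_X$. Let $X_1,\dots,X_k$ be i.i.d.\ $P_X$, and let $Y_k$ be the resulting output. For $j\leq k$, the information density is
\begin{align}
\imath_k(x_{[j]};y)\triangleq\log\frac{dP_{X_{[j]}Y_k}}{d(P_X^j\times P_{Y_k})}(x_{[j]},y),
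\end{align}
which is $0$ for $j=0$. We assume throughout that these derivatives exist, and we choose them so that
\begin{align}
\int\exp\{\imath_k(x_{[k]};y)\}\,dP_X^k(x_{[k]})=1\quad\text{for every }y\in\cY. \label{eq:norm}
\end{align}
This is possible because \eqref{eq:norm} holds for $P_{Y_k}$-almost every $y$, and we can set $\imath_k=0$ at the remaining $y$. The pair $(X_{[k]}^n,Y_k^n)$ consists of $n$ i.i.d.\ copies of $(X_{[k]},Y_k)$, and the information density of sequences is the sum over their coordinates. Let
\begin{align}
I_k&\triangleq\bbE[\imath_k(X_{[k]};Y_k)],\qquad V_k\triangleq\mathrm{Var}[\imath_k(X_{[k]};Y_k)],\\
\mu_k&\triangleq\bbE\big[|\imath_k(X_{[k]};Y_k)-I_k|^3\big].
\end{align}
Finally, let $p_k$ be the density of $P_{Y_k}$ with respect to $\sum_{t=0}^KP_{Y_t}$, let $p_k(y^n)=\prod_ip_k(y_i)$, and define
\begin{align}
h(y^n)\triangleq\min_{k\in[K]}\log\frac{p_0(y^n)}{p_k(y^n)},\quad
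D_{\min}\triangleq\min_{k\in[K]}D(P_{Y_0}\|P_{Y_k}),
\end{align}
with $h(y^n)=-\infty$ if $p_0(y^n)=0$.

\subsection{Assumptions on the Input Distribution}
We use the following assumptions of \cite{yavas2021}, for all $k\in[K]$. \emph{Friendliness} requires that, for $1\leq j<k$,
\begin{align}
I(X_{[j]};Y_k|X_{[j+1:k]}=0^{k-j})\geq I(X_{[j]};Y_k|X_{[j+1:k]}). \label{eq:friend}
\end{align}
\emph{Interference} requires that, for $1\leq s<t\leq k$,
\begin{align}
P_{X_{[t]}|Y_k}\neq P_{X_{[s]}|Y_k}P_{X_{[s+1:t]}|Y_k}. \label{eq:interf}
\end{align}
Silence must be detectable, and the \emph{moment} conditions must hold:
\begin{gather}
P_{Y_k}\neq P_{Y_0}, \label{eq:detect}\\
V_k>0,\qquad\mu_k<\infty. \label{eq:moment}
\end{gather}
In \cite{yavas2021}, \eqref{eq:detect} is stated as a positive lower bound on the Kolmogorov-Smirnov distance. That paper also imposes a variance condition on $\imath_t(X_{[s]};Y_k)$ for $s\leq t\leq k$, which we do not need. By \eqref{eq:detect}, $D_{\min}>0$. By \eqref{eq:moment}, $0<I_k<\infty$, since $I_k=0$ would force $\imath_k=0$ almost surely.

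We need two single-letter facts, both proved in the Appendix.

\begin{lemma}\label{lem:order}
Under \eqref{eq:perm}, \eqref{eq:red}, \eqref{eq:friend}, \eqref{eq:interf}, and \eqref{eq:moment}, for $1\leq j<k$,
\begin{align}
\frac{I(X_{[j]};Y_k)}{j}<\frac{I_k}{k}<\frac{I_j}{j}. \label{eq:order}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:var}
Under \eqref{eq:moment}, $\mathrm{Var}[\imath_k(X_{[j]};Y_k)]<\infty$ for $j\leq k$.
\end{lemma}

\section{Main Result}\label{sec:main}
\subsection{An Asymptotic Achievability Result}
The following is \cite[Th.~1]{yavas2021} with its asymptotic notation written out.

\begin{theorem}\label{thm:main}
Fix $K<\infty$, $\epsilon_0,\dots,\epsilon_K\in(0,1)$, a RAC satisfying \eqref{eq:perm} and \eqref{eq:red}, and a distribution $P_X$ satisfying \eqref{eq:friend}--\eqref{eq:moment}. Let $c_0=1/(2D_{\min})$, or let $c_0$ be any positive number if $D_{\min}=\infty$. There are constants $C_1,\dots,C_K$ and $M_0$ and a function $r(n)=o(\log n)$ such that an $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code exists whenever $M\geq M_0$, $n_0<\dots<n_K$,
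\begin{align}
k\log M\leq n_kI_k-\sqrt{n_kV_k}\,Q^{-1}(\epsilon_k)-\frac12\log n_k-C_k \label{eq:rate}
\end{align}
for all $k\in[K]$, and
\begin{align}
n_0\geq c_0\log n_1+r(n_1). \label{eq:n0}
\end{align}
The constant $C_k$, given in \eqref{eq:Ck}, depends only on $k$, $\epsilon_k$, $I_k$, $V_k$, and $\mu_k$. In particular, it does not depend on $K$.
\end{theorem}

The value $1/(2D_{\min})$ is the smallest $c_0$ obtained in \cite[Sec.~VI]{yavas2021}. As in \cite[Sec.~IV-C]{yavas2021}, $M$ is taken to be sufficiently large. The next example shows that this is unavoidable.

\begin{example}\label{ex:xor}
\normalfont
Let $Y_k=X_1\oplus\dots\oplus X_k\oplus Z$, where $P_X$ is Bernoulli$(1/2)$ and $Z$ is independent Bernoulli$(b)$ noise with $0<b<1/2$. For $K=2$, this is a case of \cite[Example~2]{yavas2021}, and it meets all of the assumptions. Two transmitters that send the same message cannot be told apart from silence, so every code has $\epsilon_2\geq(1-\epsilon_0)/M$. Note also that $P_{Y_1}=P_{Y_2}$, so the output distribution alone does not reveal $k$.
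\end{example}

\subsection{A Non-asymptotic Achievability Result}
We deduce Theorem~\ref{thm:main} from the next bound. In it, decoder $\sfg_k$ reads only the first $m_k$ of the $n_k$ outputs available to it.

\begin{theorem}\label{thm:bound}
Fix a RAC with $K<\infty$ satisfying \eqref{eq:perm}, a distribution $P_X$ for which the information densities exist, $M\geq K$, $\theta>0$, and positive integers $m_0\leq\dots\leq m_K$. For any $n_0<\dots<n_K$ with $n_k\geq m_k$ for all $k$, there is an $(M,\{(n_k,\epsilon_k)\}_{k=0}^K)$ code with
\begin{align}
\epsilon_0\leq\bbP[h(Y_0^{m_0})\leq\log\theta] \label{eq:eps0}
\end{align}
and, for all $k\in[K]$,
\begin{subequations}\label{eq:bound}
\begin{align}
\epsilon_k\leq{}&\bbP\big[\imath_k(X_{[k]}^{m_k};Y_k^{m_k})\leq k\log M+\log\theta\big] \label{eq:miss}\\
&+\sum_{j=1}^{k-1}\binom kj\bbP\big[\imath_k(X_{[j]}^{m_k};Y_k^{m_k})>j\log M\big] \label{eq:trunc}\\
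&+\frac{2^ke}{\theta}+\frac{k(k-1)}{2M}. \label{eq:false}
\end{align}
\end{subequations}
\end{theorem}

The right side of \eqref{eq:bound} involves no channel other than the $k$-transmitter MAC and no blocklength other than $m_k$.

\section{The RAC Code and Its Performance}\label{sec:code}
\subsection{Code Design}
\noindent\textbf{Encoder Design:} The common randomness is a codebook $U=(U(1),\dots,U(M))$ of independent codewords, each drawn from $P_X^{n_K}$, and $\sff(U,w)=U(w)$. For $S\subseteq[M]$, let $U_S^n$ denote the first $n$ symbols of the codewords indexed by $S$, listed in increasing order of index.

\noindent\textbf{Decoder Design:} Given the output $Y$, a set $S\subseteq[M]$ of size $t\leq K$ receives the score
\begin{align}
\sigma(S)\triangleq\begin{cases}\imath_t(U_S^{m_t};Y^{m_t})&\text{if }t\geq1,\\ h(Y^{m_0})&\text{if }t=0.\end{cases}
\end{align}
We say that $S$ \emph{passes} if
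\begin{align}
\sigma(S)>|S|\log M+\log\theta.
\end{align}
Decoder $\sfg_t$ outputs the lexicographically first passing set of size $t$, or $\sfe$ if there is none.

\subsection{Proof of Theorem~\ref{thm:bound}}\label{sec:proofbound}
The bound \eqref{eq:eps0} is the probability that $\emptyset$ fails to pass when no transmitter is active.

Let $k\geq1$ and $m=m_k$. The probability that two messages coincide is at most $k(k-1)/(2M)$. Condition on $k$ distinct messages, and let $T$ be the set that they form. The decoder is correct if $T$ passes and no other set of size at most $k$ does.

By \eqref{eq:perm}, for each $A\subseteq T$ the pair $(U_A^m,Y^m)$ is distributed as $(X_{[|A|]}^m,Y_k^m)$. Define
\begin{align}
L_A&\triangleq\exp\{\imath_k(U_A^m;Y^m)\},\qquad L_\emptyset=1,\\
\mathcal G&\triangleq\big\{L_A\leq M^{|A|}\text{ for all }A\subsetneq T\big\}. \label{eq:G}
\end{align}
Then \eqref{eq:miss} is the probability that $T$ fails to pass, and \eqref{eq:trunc} bounds the probability that $\mathcal G$ fails.

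Now fix $S\neq T$ with $|S|\leq k$, so that $S\cap T\subsetneq T$. Since $m_{|S|}\leq m$, the pair $(U_S^m,Y^m)$ determines whether $S$ passes. Let $\bar\bbP$ be the law under which $U$ and $Y^m$ keep their marginals but are independent. Then
\begin{align}
\bar\bbP[S\text{ passes}]\leq\frac{M^{-|S|}}{\theta}. \label{eq:indep}
\end{align}
For $S\neq\emptyset$, this is Markov's inequality, because $e^{\sigma(S)}$ has mean $1$ under $\bar\bbP$ by \eqref{eq:norm}. For $S=\emptyset$, it follows by integrating $p_k(y^{m_0})\leq p_0(y^{m_0})/\theta$ over the outputs for which $\emptyset$ passes.

Under the true law $\bbP$, the codewords indexed by $S\setminus T$ are independent of $(U_{S\cap T}^m,Y^m)$. The law of $(U_S^m,Y^m)$ under $\bbP$ therefore has density $L_{S\cap T}$ with respect to its law under $\bar\bbP$. Hence
\begin{align}
\bbP[\mathcal G,\ S\text{ passes}]
&\leq\bbP\big[L_{S\cap T}\leq M^{|S\cap T|},\ S\text{ passes}\big]\notag\\
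&\leq M^{|S\cap T|}\,\bar\bbP[S\text{ passes}]
\leq\frac{M^{-|S\setminus T|}}{\theta}. \label{eq:key}
\end{align}
By \eqref{eq:sum}, the sum of \eqref{eq:key} over all such $S$ is at most $2^ke/\theta$. This proves \eqref{eq:bound}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
Let $q_k=Q^{-1}(\epsilon_k)$, $\rho_k=k/I_k$, and $B_k=6\mu_k/V_k^{3/2}$. The Berry-Esseen theorem \cite[Ch.~XVI.5]{feller1971} states that for all $n\geq1$ and $x\in\mathbb R$,
\begin{align}
\Big|\bbP\big[\imath_k(X_{[k]}^n;Y_k^n)\leq nI_k-x\sqrt{nV_k}\big]-Q(x)\Big|\leq\frac{B_k}{\sqrt n}. \label{eq:BE}
\end{align}
We set $\theta=\sqrt{\log M}$ and
\begin{align}
a_k\triangleq\frac{B_k+2^ke\sqrt{\rho_k}+1}{\phi(q_k)},\quad
C_k\triangleq a_k\sqrt{V_k}-\frac12\log\rho_k. \label{eq:Ck}
\end{align}
The asymptotic estimates below are for $M\to\infty$.

For $k\geq1$, let $m_k$ be the smallest positive integer that satisfies \eqref{eq:rate} in place of $n_k$. Then $m_k\leq n_k$. Since the right side of \eqref{eq:rate} is asymptotic to $n_kI_k$,
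\begin{align}
m_k=(\rho_k+o(1))\log M. \label{eq:mk}
\end{align}
Lemma~\ref{lem:order} gives $\rho_1<\dots<\rho_K$, so $m_1<\dots<m_K$ for large $M$.

Let $m_0$ be the smallest positive integer for which the right side of \eqref{eq:eps0} is at most $\epsilon_0$. By the law of large numbers, $h(Y_0^n)/n\to D_{\min}\in(0,\infty]$ almost surely as $n\to\infty$. Thus, for each $c>c_0$, the length $\lceil2c\log\theta\rceil=\lceil c\log\log M\rceil$ suffices once $M$ is large. By \eqref{eq:mk}, it follows that $m_0\leq c_0\log m_1+r(m_1)$ for some nondecreasing $r(n)=o(\log n)$. Consequently $m_0\leq m_1$ for large $M$, and \eqref{eq:n0} implies $m_0\leq n_0$.

Theorem~\ref{thm:bound} now applies. We bound its terms for a fixed $k\geq1$, writing $m=m_k$.
\begin{itemize}
\item \eqref{eq:miss}: By the definition of $m$, \eqref{eq:Ck}, and \eqref{eq:mk},
\begin{align*}
&k\log M+\log\theta\\
&\quad\leq mI_k-q_k\sqrt{mV_k}-C_k-\frac12\log\frac{m}{\log M}\\
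&\quad=mI_k-\Big(q_k+\frac{a_k+o(1)}{\sqrt m}\Big)\sqrt{mV_k}.
\end{align*}
By \eqref{eq:BE} and $Q'=-\phi$, this term is at most
\begin{align*}
\epsilon_k-\frac{a_k\phi(q_k)-B_k+o(1)}{\sqrt m}.
\end{align*}
\item \eqref{eq:trunc}: For $1\leq j<k$, Lemma~\ref{lem:order} gives $\rho_kI(X_{[j]};Y_k)<j$. By \eqref{eq:mk}, the level $j\log M$ eventually exceeds the mean $mI(X_{[j]};Y_k)$ by at least a positive constant times $m$. Lemma~\ref{lem:var} and Chebyshev's inequality show that this term is $O(1/m)$.
\item \eqref{eq:false}: By \eqref{eq:mk}, this term equals $(2^ke\sqrt{\rho_k}+o(1))/\sqrt m$.
\end{itemize}
By the choice of $a_k$, the total is at most $\epsilon_k-(1+o(1))/\sqrt m$, which is below $\epsilon_k$ for all large $M$.\hfill$\blacksquare$

\section{Discussion of the Main Result}\label{sec:discussion}
\subsection{Comparison With the Original Proof}
The proof in \cite{yavas2021} also isolates the transmitted codewords within a candidate set. It does so by splitting the decoder's statistic $\imath_t$ with the chain rule and truncating the piece $\imath_t(X_{[s+1:t]}^{n_t};Y_k^{n_t})$. For $t<k$, that piece need not be a log-likelihood ratio for the true law. In \eqref{eq:G} we truncate the true likelihood ratio instead, after which \eqref{eq:indep} is all that we need to know about a wrong set's chance of passing. The following parts of the original argument then have no counterpart.
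\begin{itemize}
\item The comparison of the mismatched means $\bbE[\imath_t(X_{[s]};Y_k)]$ with mutual informations \cite[Lemma~3]{yavas2021}, and the assumption on the corresponding variances.
\item The three-index family of slack parameters $\lambda_{s,t}^k$ and the two double sums in \cite[Th.~2]{yavas2021}.
\item The two case distinctions on whether a mismatched density can equal $-\infty$.
\item The separate estimates for $s<t$, $s=t<k$, and $s=t=k$, the last of which invokes the refined large deviations bound \cite[Lemma~47]{polyanskiy2010}.
\item The error exponent theorems for the Hoeffding and Kolmogorov-Smirnov tests of silence.
\end{itemize}
We do not claim that Theorem~\ref{thm:bound} is numerically tighter than \cite[Th.~2]{yavas2021}.

\subsection{Removing the Structural Assumptions}
Reducibility, friendliness, and interference enter our proof only through Lemma~\ref{lem:order}. A small change to the decoder makes all three unnecessary.

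\begin{theorem}\label{thm:general}
Let $K<\infty$ and $\epsilon_0,\dots,\epsilon_K\in(0,1)$. The conclusion of Theorem~\ref{thm:main}, with the same $C_k$ and $c_0$, holds for every RAC and $P_X$ satisfying \eqref{eq:perm}, \eqref{eq:detect}, and \eqref{eq:moment}.
\end{theorem}

\begin{IEEEproof}
We first show that the left inequality in \eqref{eq:order} still holds. Let $k\geq2$. The proof in the Appendix uses \eqref{eq:interf} only to show that the increments $d_i$ in \eqref{eq:incr} are not all equal. Suppose that they are all equal. Then $d_1=I_k/k>0$ and $I(X_1;X_2|Y_k)=d_2-d_1=0$. By \eqref{eq:perm}, $X_1$ and $X_2$ are therefore conditionally i.i.d.\ given $Y_k$. For every measurable $F\subseteq\cX$,
\begin{align*}
\bbE\big[\bbP[X_1\in F|Y_k]^2\big]=\bbP[X_1\in F,X_2\in F]=\bbP[X_1\in F]^2.
\end{align*}
Thus $\bbP[X_1\in F|Y_k]$ has zero variance, and $d_1=I(X_1;Y_k)=0$, a contradiction.

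Choose $\theta$ and $m_0,\dots,m_K$ as in Section~\ref{sec:proofmain}. The $\rho_t$ need no longer increase, so we reorder the tests. Let $\prec$ place $0$ first and order $[K]$ by increasing $\rho_t$, breaking ties by increasing $t$. Decoder $\sfg_k$ acts as before, except that it outputs $\sfe$ if some set of size $t\prec k$ passes. It has enough outputs to check this: if $t<k$, then $m_t\leq n_t<n_k$, and if $t>k$, then $\rho_t<\rho_k$, so $m_t\leq m_k\leq n_k$ for large $M$.

The bound \eqref{eq:eps0} is unchanged. For $k\geq1$, the decoder is correct if $T$ passes and no set $S\neq T$ of size $t\preceq k$ does. For each such $S$, apply the argument for \eqref{eq:key} at length $m_t$ rather than $m_k$. By \eqref{eq:sum}, these terms again total at most $2^ke/\theta$. In place of \eqref{eq:trunc}, we obtain a bounded number of terms
\begin{align*}
\bbP\big[\imath_k(X_{[j]}^{m_t};Y_k^{m_t})>j\log M\big],\qquad j=|S\cap T|\geq1.
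\end{align*}
If $j<k$, then $\rho_t\leq\rho_k$ and the left inequality in \eqref{eq:order} give $\rho_tI(X_{[j]};Y_k)<j$. If $j=k$, then $t>k$, so $\rho_t<\rho_k$ and the same inequality holds. By Chebyshev's inequality, each term is $O(1/\log M)$, and the proof ends as in Section~\ref{sec:proofmain}.
\end{IEEEproof}

For instance, Theorem~\ref{thm:general} covers Example~\ref{ex:xor} with $K\geq3$. There \eqref{eq:interf} fails, since $X_1$ and $X_2$ are independent given $Y_3$.

\section{Conclusion}\label{sec:conclusion}
For a permutation-invariant RAC with finitely many transmitters, one change of measure bounds all false acceptances of a single-threshold rateless decoder in terms of the MAC in operation. When silence is detectable and the information densities have positive variances and finite third moments, the achievability theorem of \cite{yavas2021} then follows from the chain rule, the law of large numbers, Chebyshev's inequality, and the Berry-Esseen theorem. We have not addressed the converse, the improved third-order terms available under further assumptions \cite[Sec.~V-A]{yavas2021}, or the regime in which $K$ grows with the blocklength.

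\appendix[Proofs of Lemmas \ref{lem:order} and \ref{lem:var}]
\begin{IEEEproof}[Proof of Lemma~\ref{lem:order}]
By the independence of the inputs and \eqref{eq:perm},
\begin{align}
d_i\triangleq I(X_i;Y_k|X_{[i-1]})=I(X_k;Y_k,X_{[i-1]}),\quad i\in[k]. \label{eq:incr}
\end{align}
Hence $d_1\leq\dots\leq d_k$. The $d_i$ are not all equal, because $d_2-d_1=I(X_1;X_2|Y_k)>0$ by \eqref{eq:perm} and \eqref{eq:interf}. So for $j<k$, the average of the first $j$ of them is strictly below the average of all $k$. Since $d_1+\dots+d_j=I(X_{[j]};Y_k)$, this is the left inequality in \eqref{eq:order}. Using \eqref{eq:red} and \eqref{eq:friend}, then the chain rule and \eqref{eq:perm}, and then the left inequality with $k-j$ in place of $j$, we get
\begin{align*}
I_j\geq I(X_{[j]};Y_k|X_{[j+1:k]})=I_k-I(X_{[k-j]};Y_k)>\frac jkI_k,
\end{align*}
which is the right inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:var}]
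Let $Z_j=\imath_k(X_{[j]};Y_k)$. The pair $(X_{[k]},Y_k)$ has density $e^{Z_k}$ with respect to $P_X^k\times P_{Y_k}$, and $(X_{[j]},Y_k)$ has density $e^{Z_j}$ with respect to $P_X^j\times P_{Y_k}$. Therefore $\bbE[e^{-Z_j}]\leq1$ and $\bbE[e^{-(Z_k-Z_j)}]\leq1$, so the negative parts $Z_j^-$ and $(Z_k-Z_j)^-$ are square integrable. So is $Z_k$, by \eqref{eq:moment}. The claim follows from $|Z_j|\leq|Z_k|+Z_j^-+(Z_k-Z_j)^-$.
\end{IEEEproof}

\end{document}
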